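\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wsum}{\sideset{}{^*}\sum}

\begin{document}
\begin{frontmatter}

\title{The deterministic streaming complexity of empirical copulas in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical copula of a $d$-dimensional data stream can be recovered, with error at most $\epsilon$ everywhere, from a deterministic summary built in one pass. This paper determines how large that summary has to be. For every fixed $d\ge2$ and all sufficiently large stream lengths $n$, $\Theta(\epsilon^{-1}\log^d(1/\epsilon))$ words of $\Theta(\log n)$ bits are necessary and sufficient. Kendall's tau is shown to be as costly as the whole bivariate copula. The upper bound comes from a summary for arbitrary linear queries whose error does not grow with the number of merging levels. The lower bound holds for all deterministic algorithms, and couples a multiscale random stream with a random Riesz product.
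\end{abstract}

\end{frontmatter}

\section{Introduction}

When observations arrive in a stream too long to be stored, a statistic has to be computed from a small \textit{summary} that is revised after each arrival. A deterministic summary keeps its error guarantee for every stream, whatever the order or origin of the data. The basic question is how much memory such a guarantee costs.

For quantiles the answer is known. The summary of \citet{GK} keeps $O(\epsilon^{-1}\log(\epsilon n))$ of the $n$ observations, which is optimal if they can only be compared \citep{CV}. If they are integers that fit in a machine word, then $\Theta(\epsilon^{-1})$ words are sufficient \citep{GSW} and necessary \citep{Wang}. \citet{Gregory} raised the corresponding problem for the dependence between components, and summarised the bivariate empirical copula with $O(\epsilon^{-2}\log^2(\epsilon n))$ tuples. That paper judges the direct extension to dimension $d$, of size $O(\epsilon^{-d}\log^d(\epsilon n))$, to be infeasible. It also suggests Kendall's tau with a guaranteed error as a next step. The present paper shows that, for long streams of word-sized integers, the optimal size is
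\[
\Theta\big(\epsilon^{-1}\log^d(1/\epsilon)\big)\ \text{words}
\]
in every dimension $d\ge2$. The case $d=2$ is also the optimal size for Kendall's tau.

The problem is close to counting the points of a stream in axis-parallel boxes. Deterministic summaries for this were given by \citet{Suri}, \citet{Hershberger} and \citet{Bagchi}. The merge-and-reduce method, applied to the point sets of \citet{ABN}, uses $O(\epsilon^{-1}\log^2n\,\log^{d-1/2}(\epsilon^{-1}\log n))$ words. A dyadic decomposition combined with \citet{GSW} uses $O(\epsilon^{-1}\log^{2d-2}n)$ words. All of these grow with the stream length or the word length. For a planar point set available in full, \citet{WY} showed that $\Theta(\epsilon^{-1}(\log^2(1/\epsilon)+\log n))$ bits are needed. For long streams, neither this nor the univariate bound exceeds order $\epsilon^{-1}$ words. The result here shows that in one deterministic pass the two terms $\log^2(1/\epsilon)$ and $\log n$ are multiplied. Randomised sketches for general linear queries have been obtained from matrix factorisations by \citet{Bulanek}.

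The next section gives the definitions and the main theorem. A summary for arbitrary linear queries is constructed in Sec.~\ref{sec:algorithm} and analysed in Sec.~\ref{sec:error}. It is applied to copulas in Sec.~\ref{sec:copulas}. Section~\ref{sec:lower} proves the matching lower bound, and the last section discusses what remains open.

\section{Copulas and their summaries}

\subsection{Empirical copulas}

Let $x^1,\dots,x^n$ be a stream in $[U]^d$, where $[U]=\{1,\dots,U\}$. For a measure $\nu$ write $F_\nu(q)=\nu\{x:x\le q\}$, with the order taken componentwise. Let $F_n$ be the empirical distribution function of the stream. If no component has ties, and $\tilde x_j^1<\dots<\tilde x_j^n$ are the order statistics of component $j$, the empirical copula is
\[
\hat C(u)=F_n\big(\tilde x_1^{\lceil u_1n\rceil},\dots,\tilde x_d^{\lceil u_dn\rceil}\big),\qquad u\in(0,1]^d .
\]
For $d=2$, Kendall's tau is the proportion of concordant pairs minus the proportion of discordant pairs.

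\subsection{Summaries}

A summary of size $S$ has a state in $\{0,1\}^S$. Each new state is a function of the old state, the new observation and the time. Queries are answered from the final state. The length $n$ is known in advance, and storing the time would cost $\log n$ further bits. Only the memory kept between observations is counted.

An \textit{$\epsilon$-approximate copula summary} returns $\hat C(u)$ to within $\epsilon$, for every $u$ and every stream without ties. An \textit{$\epsilon$-approximate distribution summary} returns, for every stream, a probability measure $\nu$ on $[U]^d$ with $\|F_\nu-F_n\|_\infty\le\epsilon$.

Throughout, $\log$ has base 2 and $h=\log(1/\epsilon)$. Implied constants, and exponents denoted by $c$, depend only on $d$. In Secs.~\ref{sec:algorithm} and \ref{sec:error} they are absolute.

\begin{theorem}[Optimal size]\label{thm:main}
Let $d\ge2$ and let $\epsilon$ be sufficiently small.
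\begin{enumerate}
\item[(i)] For all $U$ and $n\ge 2d/\epsilon$ there is an $\epsilon$-approximate copula summary of size
\[
O\big(\epsilon^{-1}(h^d\log n+h\log U)+\epsilon^{-c}\big).
\]
For $d=2$ the term $\epsilon^{-c}$ can be replaced by $\epsilon^{-1}h^c$.
\item[(ii)] If $n\ge\epsilon^{-c}$ and $U\ge n^2$, every $\epsilon$-approximate copula summary has size $\Omega(\epsilon^{-1}h^d\log n)$.
\item[(iii)] For $d=2$, both statements hold for summaries that only return Kendall's tau to within $\epsilon$.
\end{enumerate}
\end{theorem}

Thus for $n^2\le U\le n^{O(1)}$ the optimal size is $\Theta(\epsilon^{-1}h^d\log n)$ bits once $\log n\ge\epsilon^{-c}$. For $d=2$ it is enough that $\log n\ge h^c$. The proof gives the same bounds for distribution summaries.

\section{Linear queries for streaming data}
\label{sec:algorithm}

Let the stream take values in a set $X$ of size $N\ge2$. Identify each element of $X$ with a unit vector of $\mathbb R^X$, and let $\mu$ be the mean of the stream. The aim is to approximate $A\mu$, where $A\in[-1,1]^{Q\times X}$ is a given matrix of queries. For probability vectors $w$ on $Q$ and $\pi$ on $X$, let $A_{w,\pi}$ have entries $\sqrt{w_q}A_{qx}\sqrt{\pi_x}$. Write $s_1\ge s_2\ge\dots$ for singular values. Fix $0<\epsilon\le1$ and an integer $k\le N$ such that
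\begin{equation}\label{eq:spectral}
s_{k+1}(A_{w,\pi})\le\sigma:=\frac{\epsilon}{20\sqrt{\ln N\,\ln(2|Q|)}}\qquad\text{for all }w,\pi .
\end{equation}

The summary averages the stream over nested blocks. A block predicts the means of its children, keeps $k+2$ coordinates of each deviation, and drops the rest. In merge-and-reduce the errors of the different levels simply add up. Here each dropped vector is passed to the next child as a \textit{debt}, and the child drops only vectors that do not worsen its debt to first order. The second-order terms are paid for by a gain in entropy, and the total gain is at most $\ln N$ however many levels there are. Deviations too large for a second-order argument wait in a \textit{backlog} and are released slowly. The two potentials are familiar from vector balancing \citep{Spencer} and from private query release \citep{HR}.

\subsection{Two potentials}

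Let $\|\cdot\|$ be the Euclidean norm. The first potential is a smoothed negative entropy, defined on all of $\mathbb R^X$:
\[
\Phi(p)=\sup_y\big(\langle y,p\rangle-G(y)\big),\qquad G(y)=\ln\sum_xe^{y_x}+\frac{\|y\|^2}{2N}.
\]
It satisfies $\Phi\ge-G(0)=-\ln N$ everywhere, and $\Phi\le0$ on $X$.

Let $\gamma$ be the probability vector proportional to $(e^{y_x})$, and let $\pi=(\gamma+1/N)/2$. The Hessian of $G$ is $\mathrm{diag}(\gamma)-\gamma\gamma^T+I/N$. It lies between $I/N$ and $2\,\mathrm{diag}(\pi)$, and it is $O(1)$-Lipschitz. The Hessian of $\Phi$ at $p$ is its inverse at $y=\nabla\Phi(p)$, and is therefore $O(N^3)$-Lipschitz. Write $\pi(p)$ for the corresponding $\pi$, and $|v|_p^2=v^T\nabla^2\Phi(p)v$. Then
\begin{gather}
\tfrac12\|v\|^2\le\tfrac12\sum_xv_x^2/\pi_x(p)\le|v|_p^2\le N\|v\|^2,\label{eq:norms}\\
\Phi(p+v)=\Phi(p)+\langle\nabla\Phi(p),v\rangle+\tfrac12|v|_p^2+O(N^3\|v\|^3).\label{eq:taylor}
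\end{gather}

The second potential measures a debt $E\in\mathbb R^X$:
\[
\Psi(E)=\frac1\lambda\ln\sum_q2\cosh\big(\lambda(AE)_q\big),\qquad\lambda=\frac{4\ln(2|Q|)}{\epsilon}.
\]
It is convex and 1-Lipschitz for $\|\cdot\|_1$, with $\Psi(E)\ge\|AE\|_\infty$ and $\Psi(0)=\epsilon/4$. Let $w(E)$ be the probability vector proportional to $\cosh(\lambda(AE)_q)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, every $r$ with $\lambda\|r\|_1\le1$ satisfies
\[
\Psi(E+r)\le\Psi(E)+\langle\nabla\Psi(E),r\rangle+\lambda\sum_qw_q(E)(Ar)_q^2 .
\]

Let $W(p,E)$ be the space of vectors $r$ such that
\[
\langle\nabla\Phi(p),r\rangle=\langle\nabla\Psi(E),r\rangle=0
\]
and $(r_x/\sqrt{\pi_x(p)})_x$ is orthogonal to the first $k$ right singular vectors of $A_{w(E),\pi(p)}$. Its codimension is at most $k+2$. By \eqref{eq:spectral} and \eqref{eq:norms},
\begin{equation}\label{eq:step}
\Psi(E+r)\le\Psi(E)+2\lambda\sigma^2|r|_p^2\qquad\text{if }r\in W(p,E),\ \lambda\|r\|_1\le1 .
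\end{equation}
Let $\Pi$ be the projection onto $W(p,E)$ that is orthogonal for $|\cdot|_p$. By \eqref{eq:norms}, both $\Pi$ and $I-\Pi$ have Euclidean norm at most $\sqrt{2N}$.

\subsection{Updating the summary}

For a large absolute constant $c_1$, set
\[
\delta=\frac1{\lceil c_1N^5\lambda\rceil},\quad P=\Big\lceil\frac{10^4N}{\epsilon\delta^4}\Big\rceil,\quad L=(P+1)N,\quad K=\Big\lceil\frac{100L}\epsilon\Big\rceil\lceil n^{1/L}\rceil .
\]
Stretch the stream to length $K^L$ by taking $x^{\lceil jn/K^L\rceil}$ as its $j$th element. This moves $\mu$ by at most $n/K^L\le\epsilon/100$ in $\|\cdot\|_1$.

A block of level 0 is a single element, which it returns. A block of level $l\ge1$ consists of $K$ consecutive children of level $l-1$. A block of level $1\le l<L$ is opened with a prediction $p$ and a debt $E$, which fix $\Pi$ for its duration. It starts with a sum $y=0$, a backlog $z=0$ and $r_0=0$. For $i=1,\dots,K$ it does the following.

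\begin{enumerate}
\item[(1)] \textit{Read.} If $i=1$, or if at least $P$ backlogs are nonzero among this block and its ancestors, then child $i$ is \textit{skipped}: its elements are ignored and $\mu_i$ is a fixed element of $X$. Otherwise child $i$ is opened with prediction $\mu_{i-1}$ and debt $E+r_{i-1}$, and $\mu_i$ is the vector it returns.
\item[(2)] \textit{Insert.} Put $v_i=\mu_i-p$. If $\|v_i\|\le\delta$, set $v_i^\circ=v_i$. Otherwise set $v_i^\circ=0$ and add $v_i$ to $z$.
\item[(3)] \textit{Release.} Move the coordinates of $z$ towards zero, one after another, until $\|z\|_1$ has fallen by $\min(\|z\|_1,\delta^3)$. Let $g_i$ be the vector removed.
\item[(4)] \textit{Combine.} Put $r_i=\Pi(v_i^\circ+g_i)$, and add $(I-\Pi)(v_i^\circ+g_i)$ to $y$.
\end{enumerate}

With a bar denoting the average over $i$, the block returns
\begin{equation}\label{eq:return}
\hat\mu=p+(y+z)/K=\overline{\mu_i-r_i}.
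\end{equation}
Note that $\|r_i\|_1\le3N\delta\le1/\lambda\le1$, so \eqref{eq:step} applies to each $r_i$.

\subsection{Querying the summary}

The root, of level $L$, has debt 0 and no backlog. It obtains its $\mu_i$ by step (1), with all $r_i=0$, and returns their average $\hat\mu$. Query $q$ is answered by $(A\hat\mu)_q$.

\section{Error and efficiency analysis}
\label{sec:error}

The error is first bounded in exact arithmetic. Rounding is dealt with in Theorem~\ref{thm:linear}.

\begin{theorem}[Error bound]\label{thm:error}
The vector returned by the root satisfies $\|A(\hat\mu-\mu)\|_\infty\le0.7\epsilon$.
\end{theorem}

\begin{proof}
Give a block of level $l$ the weight $K^{l-L}$. Call a block \textit{terminal} if it is skipped, or is opened and has level 0. The terminal blocks have total weight 1. A skipped block is assigned the debt with which it would have been opened.

Let $\Delta$ be the debt of a block, plus its true mean, minus the vector it returns. By \eqref{eq:return}, $\Delta=\overline{\Delta_i}+r_K/K$, where the $\Delta_i$ belong to the children. Hence $\Psi(\Delta)\le\overline{\Psi(\Delta_i)}+1/K$. For a terminal block, $\|\Delta-E\|_1$ is at most 2 if the block is skipped, and is 0 otherwise. Starting from the root, and allowing $\epsilon/100$ each for $L/K$ and for the stretching,
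\[
\|A(\hat\mu-\mu)\|_\infty\le\underbrace{\sum_{\text{terminal}}\text{weight}\cdot\Psi(E)}_{\text{(A)}}+\underbrace{2\sum_{\text{skipped}}\text{weight}}_{\text{(B)}}+0.02\epsilon .
\]
Theorems~\ref{thm:A} and \ref{thm:B} bound the two parts, using Theorem~\ref{thm:energy}.
\end{proof}

For an opened block of positive level define
\[
\mathcal D=\overline{\|v_i\|^2},\qquad\mathcal V=\overline{\|\mu_i-\hat\mu\|^2},\qquad\mathcal G=\overline{\Phi(\mu_i)}-\Phi(\hat\mu),
\]
with $\mathcal D=0$ for the root. Let $\sum^*$ denote the weighted sum over these blocks. Every $v_i$ that enters the backlog has $\|v_i\|_1\le\sqrt N\|v_i\|^2/\delta$, so
\begin{equation}\label{eq:backlog}
\overline{\|g_i\|_1}\le\sqrt N\,\mathcal D/\delta .
\end{equation}

\begin{theorem}[Entropy budget]\label{thm:energy}
$\sum^*\mathcal D\le240\ln N$ and $\sum^*\overline{|r_i|_p^2}\le16\ln N$.
\end{theorem}

\begin{proof}
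Fix a block other than the root. Put $r_i'=\Pi v_i^\circ$, $r_i''=\Pi g_i$, $\mu_i'=\mu_i-r_i'$ and $\mu'=\overline{\mu_i'}$. Then $\hat\mu=\mu'-\overline{r_i''}$. Since $\|g_i\|\le\|g_i\|_1\le\delta^3$, \eqref{eq:norms} and \eqref{eq:backlog} give
\begin{equation}\label{eq:small}
\tfrac12\big\|\overline{r_i''}\big\|^2\le\overline{|r_i''|_p^2}\le N\overline{\|g_i\|^2}\le N^{3/2}\delta^2\mathcal D .
\end{equation}

The gain $\mathcal G$ is estimated in three steps. First,
\[
\Phi(\mu_i)-\Phi(\mu_i')\ge\tfrac12|r_i'|_p^2-O(N^5\delta\|v_i\|^2).
\]
If $\|v_i\|>\delta$ this holds because $r_i'=0$. Otherwise apply \eqref{eq:taylor} to $v_i$ and to $v_i-r_i'$, and use $\langle\nabla\Phi(p),r_i'\rangle=0$ and Pythagoras' theorem. Second, by the strong convexity in \eqref{eq:norms},
\[
\overline{\Phi(\mu_i')}-\Phi(\mu')\ge\tfrac14\overline{\|\mu_i'-\mu'\|^2}.
\]
Third, $\overline{r_i''}$ is orthogonal to $\nabla\Phi(p)$, the gradient of $\Phi$ is $N$-Lipschitz, and $\|\mu'-p\|^2\le2N\mathcal D$. So by \eqref{eq:small},
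\[
\Phi(\hat\mu)-\Phi(\mu')\le N\|\mu'-p\|\,\big\|\overline{r_i''}\big\|+\tfrac N2\big\|\overline{r_i''}\big\|^2=O(N^3\delta\mathcal D).
\]
Together these give
\[
\tfrac12\overline{|r_i'|_p^2}+\tfrac14\overline{\|\mu_i'-\mu'\|^2}\le\mathcal G+O(N^5\delta\mathcal D).
\]
Now $r_i=r_i'+r_i''$ and $\mu_i-\hat\mu=r_i'+(\mu_i'-\mu')+\overline{r_i''}$. For $c_1$ large enough, \eqref{eq:norms} and \eqref{eq:small} therefore yield
\begin{equation}\label{eq:local}
\overline{|r_i|_p^2}\le4\mathcal G+\mathcal D/20,\qquad\mathcal V\le12\mathcal G+\mathcal D/20 .
\end{equation}
For the root, \eqref{eq:local} follows from strong convexity alone.

The sum $\sum^*\mathcal G$ telescopes to the weighted sum of $\Phi$ over the vectors returned by terminal blocks, minus its value at the root. Hence $\sum^*\mathcal G\le\ln N$.

An opened $i$th child has prediction $\mu_{i-1}$ and returns $\mu_i$. Its own quantities therefore satisfy $\mathcal D\le2\mathcal V+2\|\mu_i-\mu_{i-1}\|^2$. Also $K^{-1}\sum_{i\ge2}\|\mu_i-\mu_{i-1}\|^2$ is at most four times the $\mathcal V$ of the parent. Thus
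\[
\wsum\mathcal D\le10\wsum\mathcal V\le120\ln N+\frac12\wsum\mathcal D .
\]
This is the first claim. The second follows by summing \eqref{eq:local}.
\end{proof}

\begin{theorem}[Error bound on (A)]\label{thm:A}
$\mathrm{(A)}\le0.57\epsilon$.
\end{theorem}

\begin{proof}
By \eqref{eq:step}, the average of $\Psi$ over the debts of the children of a block exceeds $\Psi(E)$ by at most $2\lambda\sigma^2\overline{|r_i|_p^2}$. So $\mathrm{(A)}\le\Psi(0)+32\lambda\sigma^2\ln N=0.25\epsilon+0.32\epsilon$.
\end{proof}

\begin{theorem}[Error bound on (B)]\label{thm:B}
$\mathrm{(B)}\le0.07\epsilon$.
\end{theorem}

\begin{proof}
First children have total weight at most $L/K\le0.01\epsilon$. Mark child $i+1$ of a block if the backlog is nonzero after step $i$. In that case $\|g_i\|_1=\delta^3$. By \eqref{eq:backlog}, the marked blocks have total weight at most $\sqrt N\delta^{-4}\sum^*\mathcal D\le240N\delta^{-4}$. A skipped block that is not a first child lies in at least $P$ marked blocks, and skipped blocks are disjoint. These blocks therefore have total weight at most $240N/(P\delta^4)\le0.024\epsilon$.
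\end{proof}

\begin{theorem}[Summary for linear queries]\label{thm:linear}
Under \eqref{eq:spectral} there is a deterministic summary that returns every entry of $A\mu$ to within $\epsilon$, and has size
\[
(k+3)\log n+\big(N\log(2|Q|)/\epsilon\big)^{O(1)}.
\]
\end{theorem}

\begin{proof}
Let $\rho=\delta^3/\lceil c_1N^2L^2/\epsilon\rceil$. Round returned vectors and debts to $\rho\mathbb Z^X$. The backlogs then stay in this lattice. Store $y$ in an orthonormal basis of the range of $I-\Pi$, determined by $(p,E)$, and round each increment to multiples of $\rho$.

In each block this perturbs \eqref{eq:return} and the debts of the children by $O(\rho\sqrt N)$. Returned vectors and debts have norm $O(L)$, because $\|r_i\|\le1$, and $\|\nabla\Phi\|=O(NL)$ on such vectors. The opened blocks of positive level have total weight at most $L$. So the bounds of Theorem~\ref{thm:energy} increase by $O(\rho N^2L^2)$. These bounds enter (A) and (B) with coefficients less than 1, and the direct effect on $\Psi$ is $O(\rho NL)$. The error thus increases by $O(\rho N^2L^2)\le0.3\epsilon$.

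One block per level is open at any time. It stores $p$, $E$ and at most $k+2$ coordinates of $y$. By step (1), at most $P$ backlogs are nonzero at once, and the root stores one further vector. An entry of $p$ or $E$ takes $O(\log(1/\rho))$ bits. Every other stored number takes $\log K+O(\log(1/\rho))$ bits. The coefficient of $\log K$ in the total is $(k+2)L+(P+1)N=(k+3)L$. Finally $L\log K\le\log n+L\log(400L/\epsilon)$, and $L$ and $1/\rho$ are polynomial in $N\log(2|Q|)/\epsilon$.
\end{proof}

The Frobenius norm of $A_{w,\pi}$ is at most 1, so $s_{k+1}\le(k+1)^{-1/2}$. Hence \textit{every} family of counting queries has a deterministic summary of $O(\epsilon^{-2}\log N\log(2|Q|)\log n)$ bits, plus a term independent of $n$.

\section{Copulas in any dimension}
\label{sec:copulas}

\subsection{Streams on a small grid}

The singular values for orthant queries decay much faster than in general. The last step of the next proof is a form of Matsaev's weak-type bound for triangular truncation \citep[see][]{GohbergKrein}.

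\begin{theorem}[Singular values]\label{thm:singular}
Let $X=Q=[V]^d$, with $V$ a power of two, and let $A_{qx}=1_{(x\le q)}$. Put $M=(1+\log V)^{d-1}$. Then $s_k(A_{w,\pi})\le3M/k$ for all $w,\pi$ and $k\ge1$.
\end{theorem}

\begin{proof}
An initial segment of $[V]$ is a disjoint union of at most $1+\log V$ dyadic intervals, and each point lies in $1+\log V$ dyadic intervals. Applied to the first $d-1$ components, this gives
\[
A_{qx}=\langle\alpha_q,\beta_x\rangle1_{(x_d\le q_d)},\qquad\|\alpha_q\|^2,\|\beta_x\|^2\le M .
\]
List the vectors $\sqrt{\pi_x}\beta_x$ and $\sqrt{w_q}\alpha_q$ in increasing order of the last component of their index, with data points before queries in case of ties. Their Gram matrix $B$ has trace at most $2M$. Let $Z$ be lower triangular with $Z+Z^T=B$. Then $A_{w,\pi}$ is a submatrix of $Z$.

For $s>0$ we have $(I+Z/s)^T(I+Z/s)\succeq I+Z^TZ/s^2$. Taking determinants,
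\[
\prod_j\big(1+s_j(Z)^2/s^2\big)\le\prod_i\big(1+B_{ii}/(2s)\big)^2\le e^{2M/s}.
\]
With $s=s_k(Z)$, if this is positive, the left side is at least $2^k$. Hence $s_k(Z)\le2M/(k\ln2)$.
\end{proof}

For $V\le\epsilon^{-20}$, condition \eqref{eq:spectral} therefore holds with $k=O(\epsilon^{-1}h^d)$. Theorem~\ref{thm:linear} then estimates $F_n$ to within $\epsilon$ using
\begin{equation}\label{eq:base}
O\big(\epsilon^{-1}h^d\log n+\epsilon^{-c}\big)\ \text{bits}.
\end{equation}
Returning any probability measure whose distribution function is within $\epsilon$ of the estimate gives a $2\epsilon$-approximate distribution summary.

For $d=2$ there is an alternative. \citet[Theorem 1.2]{GSW} deterministically estimate all ranks in a stream from $[U]$ to within $\epsilon n$, using $O(\epsilon^{-1}\log(nU))$ bits. For each of the $1+\log V$ dyadic lengths, apply this with accuracy $\epsilon/(2+2\log V)$ to the pairs (interval of that length containing $x_1$, value $x_2$), ordered lexicographically. The count in an orthant is a sum of at most $1+\log V$ differences of ranks. So \eqref{eq:base} can be replaced by $O(\epsilon^{-1}h^2(\log n+h))$.

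\subsection{Shrinking the grid}

Large grids are reduced to small ones by processing the stream in batches on the leaves of a slowly growing dyadic tree. This follows the univariate method of \citet{GSW}, which builds on \citet{qdigest}. The proof uses the theorem of \citet{ABN}: for each probability measure on $[0,1]^d$ and each $s\ge2$, there are $s$ points whose empirical distribution function is uniformly within $O(s^{-1}\log^{d-1/2}s)$ of its own. For a measure on a product grid, the points can be moved onto the grid by rounding up.

\begin{theorem}[Grid reduction]\label{thm:grid}
Let $\ell\ge1$ and $1/\omega\ge2$ be integers, and put $T=\ell/\omega$. An $\epsilon'$-approximate distribution summary of size $S'$ on $[V]^d$, where $V>T$, yields an $(\epsilon'+(3d+1)\omega)$-approximate one on $[2^\ell]^d$ of size
\[
S'+O\big(T\log(1/\omega)+\omega^{-1}\log^{d+3}T\big).
\]
\end{theorem}

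\begin{proof}
Repeat each observation $T$ times, and cut the result into $T$ batches of length $n$. For each component keep a partition of $[2^\ell]$ into dyadic intervals, initially the trivial one. Each interval has a counter that starts at zero.

During a batch, replace each value by the index of its interval and run the given summary. Regard its output $\nu$ as a measure on the grid of right endpoints, assigning unused indices to the last interval. Let $\nu_j$ be its marginals. After the batch, add $\lfloor\nu_j(I)/\omega\rfloor$ to the counter of each interval $I$ of component $j$ that is not a singleton. Split $I$ into halves if its counter has reached $1/\omega$.

A batch adds at most $1/\omega$ to the counters of a component. So there are at most $T$ splits, and at most $T+1\le V$ intervals. The tree shapes and counters take $O(T\log(1/\omega))$ bits.

Fix $q$, and let $I_j$ be the current interval containing $q_j$. On the grid of endpoints, the distribution function of the batch is within $\epsilon'$ of $F_\nu$. By monotonicity, the difference at $q$ is at most $\epsilon'+\sum_j\nu_j(I_j)$, where singletons are left out of the sum. Over all batches, $q_j$ lies in at most $\ell$ intervals that are not singletons, and none of their counters exceeds $2/\omega$. The terms for component $j$ therefore sum to at most $2\ell+\omega T=3\omega T$. So the average of the $T$ outputs has error at most $\epsilon'+3d\omega$.

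This average is stored by merge-and-reduce. Each output is replaced by $O(\omega^{-1}\log^{d+1}T)$ grid points, with error at most $\omega/(1+\log T)$. Whenever two stored sets represent equally many batches, their union is reduced in the same way. Each batch undergoes at most $1+\log T$ reductions, and $O(\log T)$ sets are stored. Endpoints remain endpoints after a split, so each point is described by $d$ indices of $O(\log T)$ bits.
\end{proof}

\subsection{Querying the copula}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Assume that $1/\epsilon$ is an integer. Start from $\ell_1=\lceil\log U\rceil$ and, as long as $\ell_i\ge20h$, apply Theorem~\ref{thm:grid} with
\[
\omega_1=\epsilon,\qquad\omega_i=\epsilon/\ell_i\ \ (i\ge2),\qquad\ell_{i+1}=\lfloor\log(\ell_i/\omega_i)\rfloor+1 .
\]
For $i\ge2$ we have $\ell_{i+1}\le\ell_i/2$, so $\sum_i\omega_i\le2\epsilon$. Since $\ell_2=O(\log(\ell_1/\epsilon))$, the reductions together cost
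\[
O\big(\epsilon^{-1}(h\ell_1+\log^c(\ell_1/\epsilon))\big)=O\big(\epsilon^{-1}(h\log U+h^c)\big)
\]
bits. The last grid has side at most $\epsilon^{-20}$, so \eqref{eq:base} or its bivariate alternative applies. This gives a distribution summary of the stated size, with error $\epsilon'=O(\epsilon)$.

Let $\nu$ be its output. Given $u$, let $q_j$ be the least value at which the $j$th marginal distribution function of $\nu$ reaches $u_j$. Without ties, the number of observations with $j$th component at most $q_j$ is within $\epsilon'n+1$ of $\lceil u_jn\rceil$. Hence $|F_\nu(q)-\hat C(u)|\le(d+1)\epsilon'+d/n$.

For $d=2$, the number of concordant pairs is $n^2\int F_n\,dF_n-n$. Replacing $F_n$ by $F_\nu$ in the integrand changes the integral by at most $\epsilon'$. Replacing the measure as well changes it by at most $3\epsilon'$, by Fubini's theorem and inclusion--exclusion for upper orthants. So Kendall's tau is obtained to within $O(\epsilon')$. Rescaling $\epsilon$ completes the proof.
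\end{proof}

\section{A matching lower bound}
\label{sec:lower}

The lower bound rests on two theorems, which are stated first, then combined, and then proved. The notation of Secs.~\ref{sec:algorithm}--\ref{sec:copulas} is not used again. Call a pair $(\theta,\eta)$ of finitely valued random vectors in $[-1,1]^D$ \textit{aligned} if each of the two has independent symmetric coordinates and $\E\langle\theta,\eta\rangle\ge0.003D$.

\begin{theorem}[Coupling across time scales]\label{thm:coupling}
Let $J\ge1$, and let a summary of size $S\le DJ/2000$ read $2\cdot1024^J$ symbols from $[-1,1]^D$. Attach a bounded function $F_\theta$ on $[0,1)^d$ to each symbol $\theta$. Suppose that any two inputs with the same final state satisfy
\[
\Big\|\sum_tF_{\theta_t}-\sum_tF_{\theta_t'}\Big\|_\infty\le\gamma\,1024^J .
\]
Then there is an aligned pair $(\theta,\eta)$ such that $\E\int\psi_\eta F_\theta\le\gamma\,\E\|\psi_\eta\|_1$ for every family of integrable functions with $\E\psi_\eta=0$.
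\end{theorem}

\begin{theorem}[Hard distributions]\label{thm:family}
Let $m$ be large and $D=2^m\binom{m+d-1}{d-1}$. There are measures $\mu_\theta$ on $[0,1)^d$ and functions $\psi_\eta$, indexed by $[-1,1]^D$, with the following properties. Each $\mu_\theta$ has mass at most 1 and a density that is constant on dyadic cubes of side $2^{-m-2}$. For every aligned pair,
\[
\E\psi_\eta=0,\qquad\E\|\psi_\eta\|_1=O(1),\qquad\E\int\psi_\eta F_{\mu_\theta}=\Omega(m2^{-m}).
\]
\end{theorem}

Several ingredients are borrowed. Labelling a state by the extreme inputs that reach it follows \citet{Wang}. Riesz products as test functions go back to \citet{Halasz}. The amplitude used below, the removal of low Haar frequencies, and the coupling of a conditioned vector to a uniform one all appear in the solution of Tusn\'ady's problem by \citet{Wengiel}; see also \citet{Wei} and \citet{Lei}. The second moment calculation follows the one in \citet{BNU}. Those papers are static and lead to the exponent $d-1/2$. Here a second product, on the side of the data, raises the exponent to $d$, and coupling at all time scales gives the factor $\log n$.

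\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $m$ be the largest integer with $m2^{-m}\ge c_2\epsilon$, for a large constant $c_2$. Then $D=\Theta(\epsilon^{-1}h^d)$. Put $g=2^{m+2}+1$ and $n_1=\lfloor n/(d+1)\rfloor$. A point $x\in\{0,\dots,g+1\}^d$ arriving at time $t$ is given to the summary as $(x_jn+t)_{j\le d}$. These values have no ties and are at most $n^2$.

Let the first $n_1$ points lie in $[g]^d$, and let $N(q)$ count those that are at most $q$. We claim that the state at time $n_1$ determines $N(q)$ to within $\epsilon n$, for each $q\in[g]^d$.

For a copula summary, continue the stream with $d$ groups of $n_1$ points. The points of group $j$ have component $j$ equal to $q_j$, and all other components equal to $g+1$. Fill the remaining places with $(g+1,\dots,g+1)$. The $n_1$ smallest values of component $j$ belong to the initial points with $x_j\le q_j$ and to some points of group $j$. As $d\ge2$, it follows that $n\hat C(n_1/n,\dots,n_1/n)=N(q)$.

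For Kendall's tau, continue with $n-n_1$ copies of $q\in\{0,\dots,g\}^2$. Up to a term independent of $q$, the number of concordant pairs is
\[
(n-n_1)\big(2N(q)-N(q_1,g)-N(g,q_2)\big),
\]
and the summary gives that number to within $\epsilon n^2/4$. The alternating sum over the four continuations $(q_1,q_2)$, $(q_1,0)$, $(0,0)$, $(0,q_2)$ equals $2(n-n_1)N(q)$. This proves the claim.

Put $n_0=\lceil g^d/\epsilon\rceil$, and index the cubes of side $2^{-m-2}$ by $[g-1]^d$. Encode a symbol $\theta$ by $n_0$ points: $\lfloor n_0\mu_\theta(B)\rfloor$ copies of the index of each cube $B$, padded with $(g,\dots,g)$. The proportions of these points in orthants are within $\epsilon$ of $F_{\mu_\theta}$ at the corners of the cubes. Since $F_{\mu_\theta}$ is multi-affine on each cube, the corners determine uniform distances.

Let $J$ be maximal with $2\cdot1024^Jn_0\le n_1$, and pad the encoded symbols to length $n_1$ in the same way. Then $J=\Omega(\log n)$ for $n\ge\epsilon^{-c}$. By the claim, the hypothesis of Theorem~\ref{thm:coupling} holds for $F_\theta=F_{\mu_\theta}$ with $\gamma=O(\epsilon)$. If $S\le DJ/2000$, the two theorems give $m2^{-m}=O(\epsilon)$, with a constant independent of $c_2$. This is false for large $c_2$. Hence $S>DJ/2000=\Omega(\epsilon^{-1}h^d\log n)$.
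\end{proof}

\subsection{Coupling across time scales}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
\textit{The stream.} Put $\ell_j=1024^{J-j}$. For each $1\le j\le J$, cut the times $1,\dots,2\ell_0$ into consecutive \textit{runs} of length $\ell_j$. Attach an independent uniform vector in $\{\pm1\}^D$ to every run, and let $\xi_j(t)$ be the vector of the run of length $\ell_j$ containing $t$. Let $\Lambda(y_1,\dots,y_J)$ be $\sum_jy_j/(10\sqrt J)$, with each coordinate truncated to $[-1,1]$. The symbol at time $t$ is $\theta_t=\Lambda(\xi_1(t),\dots,\xi_J(t))$, and $s_t$ is the state after it is read.

Order the runs by starting time, with longer runs first in case of ties. Let $\mathcal P_j(t)$ be the list of vectors of all runs preceding that of $\xi_j(t)$.

\textit{The coupling.} Independently of the stream, choose $a_0$ uniformly in $\{0,\dots,\ell_0-1\}$, and put $I_0=(a_0,a_0+\ell_0]$. For $j=1,\dots,J$, construct $I_j$ and $\eta_j$ as follows. Cut $I_{j-1}$ into 1024 equal intervals and choose one, $I_j=(a_j,b_j]$, uniformly and independently of everything so far. Put
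\[
\zeta_j=\xi_j(b_j),\qquad H_j=\big(I_0,\dots,I_j,\mathcal P_j(b_j),s_{b_j},\eta_1,\dots,\eta_{j-1}\big).
\]
Let $\kappa_j=\mathrm I(\zeta_j;H_j)$ be their mutual information, in nats. The run of $\zeta_j$ starts after time $a_j$, so $H_j$ determines $s_{a_j}$.

By the inequality of \citet{Marton}, a law on $\{\pm1\}^D$ with relative entropy $\kappa$ from the uniform law can be coupled to it with expected Hamming distance at most $\sqrt{D\kappa/2}$. Apply this to the law of $\zeta_j$ given $H_j$, using fresh randomness. This gives a uniform vector $\eta_j$, independent of $H_j$, with
\begin{equation}\label{eq:marton}
\E\|\eta_j-\zeta_j\|_1\le\sqrt{2D\kappa_j}.
\end{equation}
The interval $I_J$ is a single time $t^*$. Put $\theta=\theta_{t^*}$ and $\eta=\Lambda(\eta_1,\dots,\eta_J)$. Each has independent symmetric coordinates.

\textit{The inequality.} Let $M_j(\psi)$ be the largest value of $\ell_j^{-1}\sum_{t\in I_j}\int\psi F_{\theta_t'}$ over all inputs $\theta'$ on $I_j$, from the finite alphabet in use, that lead from $s_{a_j}$ to the actual state at the end of $I_j$. Such inputs can be concatenated. So $M_{j-1}(\psi)$ is at least the average of $M_j(\psi)$ over the choice of $I_j$.

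Take further independent uniform vectors $\tilde\eta_j$, and let $\psi^j$ be the function with index $\Lambda(\eta_1,\dots,\eta_j,\tilde\eta_{j+1},\dots,\tilde\eta_J)$. Then
\[
\E M_{j-1}(\psi^{j-1})\ge\E M_j(\psi^{j-1})=\E M_j(\psi^j).
\]
The equality holds because $H_j$ determines $M_j$ and $\eta_1,\dots,\eta_{j-1}$, while $\eta_j$ and $\tilde\eta_j$ are both uniform and independent of $H_j$. At one end, $M_J(\psi^J)\ge\int\psi_\eta F_\theta$. At the other, the hypothesis gives
\[
M_0(\psi^0)\le\ell_0^{-1}\sum_{t\in I_0}\int\psi^0F_{\theta_t}+\gamma\|\psi^0\|_1 .
\]
The first term has mean zero, since $\psi^0$ is independent of the stream and of $I_0$. This proves the inequality. It remains to show that the pair is aligned.

\textit{The information.} The vector $\zeta_j$ is independent of $(I_{\le j},\mathcal P_j(b_j))$. With $\iota_j(b)=\mathrm I(\xi_j(b);s_b\mid\mathcal P_j(b))$, the chain rule gives
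\[
\kappa_j=\E\,\iota_j(b_j)+\sum_{i<j}\mathrm I\big(\zeta_j;\eta_i\mid I_{\le j},\mathcal P_j(b_j),s_{b_j},\eta_{<i}\big).
\]
For fixed $b$, the list $\mathcal P_{j+1}(b)$ contains $\mathcal P_j(b)$ and $\xi_j(b)$. So $\sum_j\iota_j(b)$ is at most the entropy of $s_b$, which is at most $S\ln2$. Also $b_j\le2\ell_0$ and $\Pr(b_j=b)\le1/\ell_0$. Hence $\sum_j\E\,\iota_j(b_j)\le2S\ln2$.

For the $i$th term, condition on $I_{\le i}$. Then $b_j$ is uniform on $1024^{j-i}$ times spaced $\ell_j$ apart, independently of the stream and of $\eta_{\le i}$. If $b<b'$ are two of these times, then $\mathcal P_j(b')$ determines $\mathcal P_j(b)$, $s_b$ and $\xi_j(b)$. By the chain rule, the information terms for these times sum to at most the entropy of $\eta_i$. So the $i$th term is at most $1024^{i-j}D\ln2$. Altogether,
\begin{equation}\label{eq:info}
\frac1J\sum_j\kappa_j\le\Big(\frac{2S}J+\frac D{1023}\Big)\ln2\le0.0014D .
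\end{equation}

\textit{The correlation.} Given the stream, $I_{\le i}$ and $\eta_{\le i}$, the time $t^*$ is uniform on $I_i$. Thus $\E\langle\eta_i,\xi_j(t^*)\rangle=\E\langle\eta_i,\bar\xi_{ij}\rangle$, where $\bar\xi_{ij}$ is the average of $\xi_j$ over $I_i$. There are three cases.
\begin{itemize}
\item If $j<i$, then $H_i$ determines $\bar\xi_{ij}$, so the expectation is zero.
\item If $j>i$, each coordinate of $\bar\xi_{ij}$ has second moment at most $\ell_j/\ell_i$. So the expectation is at least $-32^{i-j}D$.
\item If $j=i$, then $t^*$ lies in the run of $\zeta_j$ with probability at least $1/2$, because $b_j$ is uniform modulo $\ell_j$. By \eqref{eq:marton}, the expectation is at least $D/2-\sqrt{2D\kappa_j}$.
\end{itemize}
By \eqref{eq:info}, the vectors $J^{-1/2}\sum_i\eta_i$ and $J^{-1/2}\sum_j\xi_j(t^*)$ have expected inner product at least $(1/2-\sqrt{0.0028}-1/31)D\ge0.41D$.

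Each coordinate $Y$ of either vector has $\E Y^2=1$ and $\E Y^4\le3$. Truncation to $[-10,10]$ changes it by at most $Y^2/40$, so the expected inner product falls by at most $2\sqrt3D/40\le0.09D$. Dividing both vectors by 10 gives $\E\langle\theta,\eta\rangle\ge0.003D$.
\end{proof}

\subsection{The hard distributions}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
A dyadic box has \textit{order} $l$ if its volume is $2^{-l}$. Index the coordinates of $\theta$ and $\eta$ by the $D$ boxes $R$ of order $m$. For a dyadic interval $I$, let $\chi_I$ take the values $-1,1$ on its halves, and let $\phi_I$ take the values $-1,1,1,-1$ on its quarters. Both vanish outside $I$. Let $\chi_R$ and $\phi_R$ be the tensor products over the sides of $R$. For a constant $\alpha\le1/2$, to be chosen, put
\[
a=\alpha(m+1)^{1-d/2},\qquad Y=\prod_R(1+a\eta_R\chi_R),\qquad Z=\prod_R(1+a\theta_R\phi_R).
\]
Both products are nonnegative and have expectation 1 at every point. Let $Y^{(i)}$ and $Z^{(i)}$ be the sums of their terms of degree at least $i$ in $\eta$ and $\theta$. Implied constants below do not depend on $\alpha$.

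\textit{A second moment bound.} Suppose that $\nu$ boxes of order $m$ contain both $x$ and $x'$. Distinct monomials in $\theta$ are orthogonal, so
\[
\big|\E Z^{(i)}(x)Z^{(i)}(x')\big|\le\sum_{s\ge i}\binom\nu sa^{2s}\le(a^2\nu)^ie^{a^2\nu}.
\]
Let the smallest dyadic box containing both points have order $m+l$. If $l<0$ then $\nu=0$. Otherwise $\nu\le\min(l+1,m+1)^{d-1}$, and so $a^2\nu\le(l+1)/4$. Since $e^{1/4}<\sqrt2$, the bound above is $O(a^{2i}2^{l/2})$ for $i=1,2$.

If $x,x'$ are independent and uniform in a box $B$ of order $m+j$, then $l-j$ is a sum of $d$ independent variables, each equal to $s\ge0$ with probability $2^{-s-1}$. So $2^{l/2}$ has mean $O(2^{j/2})$. For every $j\ge-m$ and every fixed $f$ with $|f|\le1_B$, it follows that
\begin{equation}\label{eq:moment}
\E\Big(\frac1{|B|}\int fZ^{(i)}\Big)^2=O\big(a^{2i}2^{j/2}\big),\qquad i=1,2 .
\end{equation}
The same holds for $Y^{(i)}$.

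\textit{The test function.} Expand $Y^{(2)}=\sum_fc_ff$ in the tensor Haar basis, whose one-dimensional factors are $1$ and the $\chi_I$. Each $|f|$ is the indicator of a dyadic box $B_f$, whose order is called the order of $f$. There are $O((m+j+1)^{d-1}2^{m+j})$ basis functions of order $m+j$. By \eqref{eq:moment}, their coefficients have $\E c_f^2=O(a^42^{j/2})$. Let $Y_{\rm low}$ be the part of order at most $m$, and put
\[
\psi_\eta=Y-1-Y_{\rm low}=a\sum_R\eta_R\chi_R+\sum_{\text{order}(f)>m}c_ff .
\]
Clearly $\E\psi_\eta=0$. For $d\ge3$, orthogonality gives $\E\|Y_{\rm low}\|_2^2=O(a^4(m+1)^{d-1})=O(1)$. For $d=2$, distinct intersecting rectangles of order $m$ differ in both side lengths. A nonzero product of two or more $\chi_R$ is then, up to sign, a Haar function of order greater than $m$, so $Y_{\rm low}=0$. In both cases $\E\|\psi_\eta\|_1=O(1)$.

\textit{The pairing.} Let $\Xi$ be the event $\int Z\le2$. Let $\mu_\theta$ have density $Z/2$ on this event, and be zero otherwise. By \eqref{eq:moment} with $j=-m$, $\Pr(\Xi^c)=O(a^22^{-m/2})$.

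Put $\mathcal Tf(x)=\int_{q\ge x}f(q)\,dq$, so that $2\int\psi_\eta F_{\mu_\theta}=1_\Xi\int(\mathcal T\psi_\eta)Z$. Each basis function satisfies $|\mathcal Tf|\le|B_f|1_{B_f}$. In one dimension, $\mathcal T\chi_I$ is a tent that is affine on each half of $I$, and $\int(\mathcal T\chi_I)\phi_I=|I|^2/8$. If $R'\ne R$ meets $R$, some side of $R'$ lies within a half of the corresponding side of $R$. Since $\phi_I$ is orthogonal to affine functions,
\[
\int(\mathcal T\chi_R)\phi_{R'}=8^{-d}4^{-m}1_{(R=R')}.
\]
Consequently
\begin{align*}
\int(\mathcal T\psi_\eta)Z={}&a^28^{-d}4^{-m}\langle\theta,\eta\rangle+a\sum_R\eta_R\int(\mathcal T\chi_R)Z^{(2)}\\
&+\sum_{\text{order}(f)>m}c_f\int(\mathcal Tf)Z^{(1)}+\int\mathcal T\psi_\eta .
\end{align*}

Put $\Gamma=a^2D4^{-m}$, which is of order $\alpha^2m2^{-m}$. Multiply each of the four terms by $1_\Xi$ and take expectations. The first gives at least $8^{-d}\Gamma(0.003-\Pr(\Xi^c))$. By \eqref{eq:moment}, the second is $O(a\Gamma)$. By \eqref{eq:moment} and the Cauchy--Schwarz inequality, the third is at most a constant times
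\[
\sum_{j\ge1}D(j+1)^{d-1}2^j\cdot a^22^{j/4}\cdot4^{-m-j}a2^{j/4}=O(a\Gamma)
\]
in absolute value. The fourth term has mean zero before multiplication by $1_\Xi$. Its root mean square is $O(aD4^{-m})$, by the same count of basis functions. So its contribution is $O(aD4^{-m}\sqrt{\Pr(\Xi^c)})=O(2^{-m/4}\Gamma)$. Therefore
\[
2\,\E\int\psi_\eta F_{\mu_\theta}\ge\Gamma\big(0.003\cdot8^{-d}-O(\alpha)-O(2^{-m/4})\big).
\]
Choosing $\alpha$ small, and then $m$ large, completes the proof.
\end{proof}

\section{Conclusion}

For long streams, a deterministic summary of the $d$-dimensional empirical copula needs $\Theta(\epsilon^{-1}\log^d(1/\epsilon))$ words. Beyond the second component, each further one costs exactly one factor of $\log(1/\epsilon)$. In two dimensions, asking only for Kendall's tau saves no more than a constant factor. Theorem~\ref{thm:linear} is not tied to copulas, and applies to any finite family of linear queries.

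These results concern memory only. Running time has not been considered, and the constants are too large for the construction to be used as it stands. The lower bound holds once $n$ is polynomial in $1/\epsilon$. The upper bound matches it when $\log n\ge\log^c(1/\epsilon)$ for $d=2$, but only when $\log n\ge\epsilon^{-c}$ for $d\ge3$. The optimal size for shorter streams remains open.

\end{document}
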